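# Two-sided distributionally robust chance constraints with known mean and covariance: A short proof of the conic reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Line and generator limits in optimal power flow bound an uncertain affine quantity from both sides. Xie and Ahmed considered the requirement that such a limit hold with probability at least $1-\epsilon$, where $0<\epsilon<1$, under every distribution with a given mean and covariance. They showed that it has an exact second order cone representation with two extra variables. Their proof uses moment duality, variable elimination and a decomposition into three sets. This paper gives a short, self-contained proof of the same theorem under the same assumptions. One inclusion is Markov's inequality. The other follows by testing the constraint on a suitably scaled random variable with values in $\{-1,0,1\}$, which directly supplies the two extra variables. The proof uses no duality, never computes the worst-case probability, and includes singular covariance matrices.

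## Nomenclature

**Sets**

- $\mathcal P$ = distributions on $\mathbb R^n$ with mean zero and covariance $\Sigma$
- $Z$ = decisions satisfying the two-sided chance constraint

**Parameters**

- $\boldsymbol\omega$ = random vector of renewable fluctuations
- $\Sigma$ = positive semidefinite $n\times n$ matrix
- $a(\cdot),\,b(\cdot)$ = affine maps into $\mathbb R^n$ and $\mathbb R$
- $T$ = half-width of the permitted interval
- $\epsilon$ = risk level, in $(0,1)$

**Decision Variables**

- $x$ = dispatch decision
- $y,\,\pi$ = auxiliary scalars

## 1 Introduction

Wind and solar generation make line flows and generator outputs random. Chance constrained optimal power flow [1] limits the probability that these quantities leave their operating ranges. When only two moments of the fluctuations are trusted, the limit can be imposed on all distributions with those moments.

A one-sided constraint of this kind is equivalent to a second order cone constraint [3]. Two-sided constraints were studied in a Gaussian setting by Lubin, Bienstock and Vielma [7]. For known mean and covariance, Xie and Ahmed [11, Theorem 2] found an exact conic representation, and this is the theorem we reprove.

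There are two existing routes to it. The proof in [11] reduces to one dimension by Popescu's projection theorem [9] and applies a strong duality theorem from [2]. It then changes variables, performs Fourier–Motzkin elimination, splits the feasible set into three pieces, and recovers the conic system by a further case analysis.

The second route starts from Selberg's inequality [10], the sharp Chebyshev bound for an interval not centered at the mean. Its proof was simplified by Ferentinos [4], and the shortest proofs we know are those of Pinelis [8] and of Ion, Klaassen and van den Heuvel [6, Theorem 2.2]. Both distinguish three regimes and exhibit an extremal distribution for each. The resulting piecewise formula must then still be converted into the conic system.

Both routes fix the interval and look for the largest tail probability. We instead fix the mass in the tail and adjust its skew by a stopping rule. The variables $y$ and $\pi$ can then be read off the resulting distribution, and the conic inequality follows from a one-line variance identity. No regimes have to be identified or recombined.

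Several ingredients are not new. Applying Markov's inequality about a shifted center is the classical proof of Cantelli's inequality, and is used for intervals in [6, 8]. Our test distributions are the familiar two- and three-point extremal laws in a different parametrization. Realizing a scalar law as a projection of $\boldsymbol\omega$ is a case of [9], and the standard rotation we use for it appears, for example, in [5, Proposition 3.1]. The contribution is the parametrization and stopping rule that lead directly to the conic system.

Section 2 sets up the constraint, and Section 3 proves the theorem. Section 4 works through a small example, and Section 5 concludes.

## 2 Model Formulation

In the model of [11], generator $i$ produces $\bar p_i-\alpha_i\sum_j\boldsymbol\omega_j$, where the set point $\bar p_i$ and the participation factor $\alpha_i$ are decisions. Under the DC approximation, each line flow is likewise affine in $\boldsymbol\omega$, with coefficients affine in the decisions. Each of these quantities must lie in a prescribed interval.

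The ambiguity set is

$$\mathcal P=\left\{\mathbb P \text{ on } \mathbb R^n:\ \mathbb E_{\mathbb P}[\boldsymbol\omega]=0,\ \ \mathbb E_{\mathbb P}[\boldsymbol\omega\boldsymbol\omega^\top]=\Sigma\right\}. \tag{1}$$

After subtracting the midpoint of its interval, each line or generator constraint defines a set of the form

$$Z=\left\{x:\ \inf_{\mathbb P\in\mathcal P}\mathbb P\big[\,|a(x)^\top\boldsymbol\omega+b(x)|\le T\,\big]\ge 1-\epsilon\right\}. \tag{2}$$

The other constraints of the model are linear and its expected cost is a convex quadratic, so only (2) needs reformulation.

For a fixed $x$ we abbreviate

$$a=a(x),\qquad b=b(x),\qquad \sigma=\sqrt{a^\top\Sigma a},\qquad \boldsymbol\xi=a^\top\boldsymbol\omega+b.$$

Under every $\mathbb P\in\mathcal P$, the variable $\boldsymbol\xi$ has mean $b$ and variance $\sigma^2$.

## 3 Conic Reformulation of the Chance Constraint (2)

### 3.1 The Route through Selberg's Inequality

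We first describe the shortest earlier route we know, for comparison only. Let $0<v\le u$. Over all $X$ with mean zero and variance one, Selberg's inequality [6, 8, 10] gives

$$\max\ \mathbb P[X\notin(-u,v)]=\begin{cases}1, & u\le 1/v,\\[2pt] \dfrac{4+(u-v)^2}{(u+v)^2}, & 1/v\le u\le v+2/v,\\[8pt] \dfrac1{1+v^2}, & u\ge v+2/v.\end{cases} \tag{3}$$

To apply this to (2), one sets $u=(T+|b|)/\sigma$ and $v=(T-|b|)/\sigma$. Beyond proving (3), one must then:

1. treat the cases $\sigma=0$ and $|b|\ge T$ separately;
2. pass from an open interval to a closed one;
3. realize the scalar extremal laws within $\mathcal P$;
4. show, regime by regime, that the bound (3) is at most $\epsilon$ exactly when the conic system is solvable.

The proof below keeps short versions of items 2 and 3. It needs neither (3) nor items 1 and 4.

### 3.2 A Direct Proof

**Theorem 1** (Xie and Ahmed [11, Theorem 2]). *Let $\Sigma\succeq0$, $\epsilon\in(0,1)$ and $T\in\mathbb R$, and let $\mathcal P$ be given by (1). Then $x\in Z$ if and only if there are $y,\pi\in\mathbb R$ with*

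$$y^2+a(x)^\top\Sigma a(x)\le\epsilon(T-\pi)^2, \tag{4a}$$

$$|b(x)|\le y+\pi, \tag{4b}$$

$$0\le\pi\le T,\qquad y\ge0. \tag{4c}$$

*Proof.* Replacing $(a,b)$ by $(-a,-b)$ affects neither condition, so assume $b\ge0$.

*Sufficiency.* Let $(y,\pi)$ satisfy (4), and put $c=\min\{b,\pi\}$. Then $0\le c\le\pi$ and $0\le b-c\le y$. For every $\mathbb P\in\mathcal P$,

$$\mathbb E_{\mathbb P}[(\boldsymbol\xi-c)^2]=(b-c)^2+\sigma^2\le\epsilon(T-\pi)^2,$$

so Markov's inequality gives

$$\mathbb P[|\boldsymbol\xi|>T]\le\mathbb P[|\boldsymbol\xi-c|>T-\pi]\le\epsilon.$$

(If $\pi=T$, then $\boldsymbol\xi=c$ almost surely and both probabilities vanish.) Hence $x\in Z$.

*Necessity.* Let $x\in Z$ and fix $\delta\in(\epsilon,1)$. For $q\in[0,\delta]$, let $S$ take the values $1,-1,0$ with probabilities $\frac{\delta+q}2,\ \frac{\delta-q}2,\ 1-\delta$. It has mean $q$ and variance $\delta-q^2>0$. Put

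$$r=\frac{\sigma}{\sqrt{\delta-q^2}},\qquad y=qr,\qquad \pi=b-y.$$

As a function of $q$, the number $y$ is continuous and starts at $0$. Increase $q$ from $0$, and stop as soon as $y=b$ or $q=\delta$. At that point $y,\pi\ge0$, and either $\pi=0$ or $S$ never equals $-1$. Therefore

$$|\pi+rS|=\pi+r\quad\text{whenever } S\ne0. \tag{5}$$

Next, write $\Sigma=LL^\top$ with $L$ square. The row vector $a^\top L$ has length $\sigma$, so after multiplying $L$ on the right by an orthogonal matrix we have $a^\top L=(\sigma,0,\dots,0)$. Let $\zeta_1=(S-q)/\sqrt{\delta-q^2}$, and let $\zeta_2,\dots,\zeta_n$ be standard normal, independent of each other and of $S$. The law of $\boldsymbol\omega=L\zeta$ belongs to $\mathcal P$, and

$$\boldsymbol\xi=b+\sigma\zeta_1=b+r(S-q)=\pi+rS.$$

By (5), $|\boldsymbol\xi|=\pi+r$ with probability at least $\delta>\epsilon$. Since $x\in Z$, this forces $\pi+r\le T$. Thus $\pi\le T$ and

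$$y^2+\sigma^2=q^2r^2+(\delta-q^2)r^2=\delta r^2\le\delta(T-\pi)^2. \tag{6}$$

So for every $\delta\in(\epsilon,1)$, some pair $(y,\pi)\in[0,b]^2$ satisfies (4) with $\delta$ in place of $\epsilon$. Any limit point of these pairs as $\delta\downarrow\epsilon$ satisfies (4). $\square$

Given (4c), inequality (4a) is the second order cone constraint

$$\big\|\big(y,\ \Sigma^{1/2}a(x)\big)\big\|_2\le\sqrt\epsilon\,(T-\pi),$$

and (4b) is a pair of linear inequalities. Applying Theorem 1 to every line and generator therefore gives the exact conic formulation of the power flow problem in [11].

### 3.3 Explicit Auxiliary Variables

The stopping rule can be solved in closed form. This gives a version of the piecewise description in [11, Lemma 1], now as a consequence of the proof.

**Corollary 1.** *Under the assumptions of Theorem 1, let*

$$y^*=\min\left\{|b|,\ \sigma\sqrt{\tfrac{\epsilon}{1-\epsilon}}\right\},\qquad \pi^*=|b|-y^*,\qquad r^*=\sqrt{\frac{(y^*)^2+\sigma^2}{\epsilon}}.$$

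*Then $x\in Z$ if and only if $\pi^*+r^*\le T$, and in that case $(y^*,\pi^*)$ solves (4).*

*Proof.* If $\pi^*+r^*\le T$, then $(y^*,\pi^*)$ satisfies (4) by substitution, so $x\in Z$.

Conversely, let $x\in Z$. In the necessity argument, $qr$ is nondecreasing in $q$ and equals $\sigma\sqrt{\delta/(1-\delta)}$ at $q=\delta$. The rule therefore stops at $y=\min\{|b|,\sigma\sqrt{\delta/(1-\delta)}\}$, and $r=\sqrt{(y^2+\sigma^2)/\delta}$ by (6). Now let $\delta\downarrow\epsilon$ in $\pi+r\le T$. $\square$

Substituting, the least admissible half-width is

$$\pi^*+r^*=\begin{cases}\sqrt{(b^2+\sigma^2)/\epsilon}, & |b|\le\sigma\sqrt{\epsilon/(1-\epsilon)},\\[4pt] |b|+\sigma\sqrt{(1-\epsilon)/\epsilon}, & \text{otherwise.}\end{cases} \tag{7}$$

The second expression is the half-width required when each side is constrained separately at risk $\epsilon$ [11, Theorem 1]. That approximation is thus exact when $|b|\ge\sigma\sqrt{\epsilon/(1-\epsilon)}$.

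## 4 Numerical Illustration

Consider a generator that absorbs one tenth of a total fluctuation with standard deviation 40 MW, so that $\sigma=4$. Let $\epsilon=0.2$, and let $b$ be the offset of its set point from the middle of its range.

Table 1 lists the construction at the limiting value $\delta=\epsilon$. Its last two columns give the half-widths required by separate one-sided constraints at risks $\epsilon$ and $\epsilon/2$, which here are $b+8$ and $b+12$.

*Table 1: The construction for $\sigma=4$ and $\epsilon=0.2$ (rounded).*

| $b$ | $q$ | $y^*$ | $\pi^*$ | $r^*$ | Least $T$ | One-sided, $\epsilon$ | One-sided, $\epsilon/2$ |
|---|---|---|---|---|---|---|---|
| 0 | 0 | 0 | 0 | 8.94 | 8.94 | 8 | 12 |
| 1 | 0.108 | 1 | 0 | 9.22 | 9.22 | 9 | 13 |
| 2 | 0.2 | 2 | 0 | 10 | 10 | 10 | 14 |
| 6 | 0.2 | 2 | 4 | 10 | 14 | 14 | 18 |

As $b$ grows from $0$ to $2$, tail mass moves from the lower atom to the upper one, while the central atom $\pi^*$ stays at zero. At $b=2$ the lower atom is empty, and any further offset translates the whole distribution. For $b=6$ the distribution puts mass $0.8$ at $4$ and mass $0.2$ at $14$, which has mean $6$ and variance $16$ as required.

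## 5 Conclusion

The conic reformulation of Xie and Ahmed follows from Markov's inequality and one family of distributions with at most three atoms. The proof also interprets the auxiliary variables: $\pi$ locates the central atom, and $y$ is its distance from the mean. It relies on $\mathcal P$ containing every distribution with the given moments. Whether a similar stopping rule applies under support or unimodality restrictions is left for future work.

## References

[1] Bienstock, D., Chertkov, M., and Harnett, S. (2014). Chance-constrained optimal power flow: Risk-aware network control under uncertainty. *SIAM Review*, 56(3):461–495.

[2] Bonnans, J. F. and Shapiro, A. (2000). *Perturbation analysis of optimization problems*. Springer.

[3] Calafiore, G. C. and El Ghaoui, L. (2006). On distributionally robust chance-constrained linear programs. *Journal of Optimization Theory and Applications*, 130(1):1–22.

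[4] Ferentinos, K. (1982). On Tchebycheff's type inequalities. *Trabajos de Estadística y de Investigación Operativa*, 33:125–132.

[5] Grechuk, B. and Zabarankin, M. (2026). Sharp Chebyshev inequalities for log-concave densities and distribution functions. *arXiv preprint arXiv:2612.03524*.

[6] Ion, R. A., Klaassen, C. A. J., and van den Heuvel, E. R. (2022). Sharp inequalities of Bienaymé-Chebyshev and Gauß type for possibly asymmetric intervals around the mean. *arXiv preprint arXiv:2208.08813*.

[7] Lubin, M., Bienstock, D., and Vielma, J. P. (2015). Two-sided linear chance constraints and extensions. *arXiv preprint arXiv:1507.01995*.

[8] Pinelis, I. (2010). Between Chebyshev and Cantelli. *arXiv preprint arXiv:1011.6065*.

[9] Popescu, I. (2007). Robust mean-covariance solutions for stochastic optimization. *Operations Research*, 55(1):98–112.

[10] Selberg, H. L. (1940). Zwei Ungleichungen zur Ergänzung des Tchebycheffschen Lemmas. *Skandinavisk Aktuarietidskrift*, 23:121–125.

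[11] Xie, W. and Ahmed, S. (2018). Distributionally robust chance constrained optimal power flow with renewables: A conic reformulation. *IEEE Transactions on Power Systems*, 33(2):1860–1867. Numbering follows the preprint of March 27, 2017.
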